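# Committing Bandits: The Optimal Length of the Experimentation Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

In a committing bandit problem, a decision maker pays to experiment with $K$ arms and then keeps one arm until the horizon $T$. Bui, Johari and Mannor showed that $\Theta(\ln T)$ periods of experimentation are optimal. For a known best mean and gap, they conjectured that their regret constant is best possible. We determine the optimal constant explicitly when the deadline is fixed in advance, for every $K$, with upper and lower bounds that agree up to $O(\ln\ln T/T)$. The constant is smaller than conjectured, and its formula has two branches. On one branch it is optimal to always pull the leading arm. On the other, our optimal algorithm withholds one arm from the experiment. With small gaps, fixing the deadline in advance multiplies the optimal regret by about $K^2/(K-1)$.

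## 1 Introduction

Many trials have their length settled before any data arrive. A retailer reserves a number of customer visits for comparing page designs, or a manufacturer books a test line for a number of runs. The allocation can change during the trial, but on the closing date one option is adopted. A longer trial costs more, while a shorter one risks a lasting mistake. How long should the trial be?

Bui, Johari and Mannor [1] formalized this question as the *committing bandit* problem. They proved that the optimal average regret is $\Theta(\ln T/T)$, whether the deadline is chosen in advance or adaptively. Given distributional information, their upper bounds in the two cases have the same constant, corresponding to $K\ln T/\Delta^2$ periods of experimentation for a gap $\Delta$. They conjectured that this constant is optimal, and concluded that adaptivity does not lower the expected regret.

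Adaptive deadlines are now well understood. Qin and Russo [2] give sharp constants for them, and note that no comparable theory exists for predetermined deadlines. For the latter, Garivier, Kaufmann and Lattimore [3] solve the case of two Gaussian arms sampled alternately. Zhang and Ying [4] find the order of the deadline, and Jiang, Tang and Zhang [5] find gap-free rates up to logarithmic factors.

The obstacle is that the best predetermined deadline depends on the optimal error exponent of an adaptive experiment of fixed length. Such exponents have been characterized as values of games [6, 7]. The explicit solutions we know concern two hypotheses [8, 9], symmetric noise [10, 11, 12], or search without false positives [13]. Nitinawarat, Atia and Veeravalli [9] give general bounds and describe the problem as hard already for three hypotheses.

Our main result (Section 3) is an explicit solution for any number of Bernoulli arms, when the best mean $\theta^*$ and the gap $\Delta$ are known. These are the inputs of the algorithm SEC1, alongside which the conjecture in [1] is stated. We find the optimal exponent $\Gamma$ and attain it with bounded cumulative regret. The optimal regret is then
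$$\frac{(1-\gamma)\theta^*}{\Gamma}\,\frac{\ln T}{T}+O\Big(\frac{\ln\ln T}{T}\Big),$$
where $1-\gamma$ is the fraction of reward lost while experimenting. When only $\Delta$ is known, our result is weaker: it identifies the shortest feasible deadline as $K\to\infty$.

Section 4 compares these results with adaptive deadlines. Section 5 locates the threshold at which an imposed deadline turns polynomial total regret into bounded total regret.

## 2 The committing bandit problem

There are $K\ge2$ arms with independent Bernoulli rewards of means $\theta_i\in(0,1)$. The best arm is $i^*$, its mean is $\theta^*$, and $\Delta_i=\theta^*-\theta_i$. An algorithm experiments for $N<T$ periods, pulling arm $i$ a total of $T_i(N)$ times, and then commits to an arm $J$. Rewards earned during experimentation are multiplied by $\gamma\in[0,1)$. With cumulative regret $\mathbb E[R_N]=\sum_i\Delta_i\mathbb E[T_i(N)]$, the average regret of [1] is given by
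$$T\,\mathbb E[\mathsf{Reg}]=(1-\gamma)\theta^*\,\mathbb E[N]+\gamma\,\mathbb E[R_N]+\mathbb E[(T-N)\Delta_J].\tag{1}$$

Unless stated otherwise, the algorithm knows $p=\theta^*$ and $q=\theta^*-\Delta$, where $0<q<p<1$. Let $\mathcal C$ be the class of instances in which one arm has mean $p$ and the rest have means at most $q$. Let $\lambda^i\in\mathcal C$ give mean $p$ to arm $i$ and mean $q$ to all others, and write $\mathbb P_i$ for its law. The Bernoulli Kullback–Leibler divergence is $D(\cdot\|\cdot)$. Constants in $O(\cdot)$ may depend on $K,p,q,\gamma$.

### 2.1 Committing bandit regimes

We use the three regimes of [1].

**Regime 1: Soft deadline, non-adaptive.** The algorithm fixes $N$ as a function of its inputs before the first pull. Its choice of arms may depend on the observations.

**Regime 2: Soft deadline, adaptive.** The deadline $N$ is a stopping time chosen by the algorithm.

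**Regime 3: Hard deadline.** Both $N$ and $T$ are imposed, and $\gamma=1$.

### 2.2 Known bounds

The first two results below are benchmarks. Only the third is used in our proofs.

**Result 1** ([1], Theorems 2 and 4). *In Regime 1 with $\Delta$ known, and in Regime 2 with $\theta^*$ and $\Delta$ known, one can achieve*
$$\mathbb E[\mathsf{Reg}]\le\frac{K}{\Delta^2}\Big((1-\gamma)\theta^*+\frac\gamma K\sum_i\Delta_i+o(1)\Big)\frac{\ln T}{T}.$$

**Result 2** ([8, 9]). *For two simple hypotheses and a fixed number of adaptively chosen experiments, the optimal error exponent is the largest Chernoff information of a single experiment.*

**Result 3** ([14], Lemma 1). *For instances $\theta,\theta'$, a bounded stopping time $N$, and an event $F$ determined by time $N$,*
$$\sum_i\mathbb E_\theta[T_i(N)]\,D(\theta_i\|\theta_i')\ge D\big(\mathbb P_\theta(F)\,\|\,\mathbb P_{\theta'}(F)\big).$$

The next three sections treat the regimes in turn. All proofs are in the supplementary material that follows the references.

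## 3 Regime 1: Soft experimentation deadline, non-adaptive

For $s\in[0,1]$, let
$$\varphi(s)=-\ln\big(p^sq^{1-s}+(1-p)^s(1-q)^{1-s}\big),$$
and define
$$\Gamma=\begin{cases}\displaystyle\max_{0\le s\le1/K}\varphi(s),&p+q\ge1,\\[3mm]\displaystyle\max_{0\le t\le1}\ \min\Big\{\varphi(t),\ \varphi\Big(\frac t{K-1}\Big)\Big\},&p+q<1.\end{cases}\tag{2}$$
Put $C_1=(1-\gamma)\theta^*/\Gamma$. We begin with the lower bound.

**Theorem 1.** *(1)* Error probability: *There is $c=c(K,p,q)$ such that every algorithm with deadline $N\ge1$ satisfies*
$$\max_i\mathbb P_i(J\ne i)\ge(N+2)^{-c}e^{-\Gamma N}.$$

*(2)* Regret: *Every algorithm in Regime 1 satisfies, on at least one of $\lambda^1,\dots,\lambda^K$,*
$$\mathbb E[\mathsf{Reg}]\ge\frac{C_1\ln T-O(\ln\ln T)}{T}.$$
*If its regret is $O(\ln T/T)$ on these $K$ instances, then this bound holds on every instance in $\mathcal C$ for all large $T$.*

The matching algorithm uses log-likelihood scores. Let $\alpha=\ln\frac pq$ and $\beta=\ln\frac{1-q}{1-p}$. A reward $x$ adds $z(x)=\alpha x-\beta(1-x)$ to the *score* of the arm pulled.

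The procedure **Lead**$(A,n)$ resets all scores to zero, names any arm in the set $A$ as *leader*, and makes $n$ pulls. Each pull goes to the leader. After each pull, if the leader's score is no longer maximal in $A$, an arm of maximal score in $A$ replaces it.

---

**Algorithm 1** Lead & Commit (LC)

**Input:** $K,p,q,N$

**if** $p+q\ge1$ **then** run Lead$(\{1,\dots,K\},N)$ and commit to the final leader.

**else**

1. Set $m=\min\{N,\lceil\ln N/\varphi(1/K)\rceil\}$ and run Lead$(\{1,\dots,K\},m)$.
2. Withhold any one arm other than the final leader.
3. Run Lead on the other $K-1$ arms for $N-m$ pulls.
4. Commit to the final leader if its score is positive, and to the withheld arm otherwise.

---

Following the leader is a classical search rule [9, 11], and leaving one location unsearched goes back to whereabouts search [13]. Bounded cumulative regret for known $\theta^*$ and $\Delta$, without commitment, appears in [15]. The new point is that LC has the optimal exponent for all $K,p,q$.

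**Theorem 2.** *Let $\delta_N=e^{\beta-\Gamma N}$ if $p+q\ge1$, and $\delta_N=(N+1)^3e^{2\beta-\Gamma N}$ otherwise. For every $N\ge1$ and every instance in $\mathcal C$,* **LC** *satisfies*
$$\mathbb P(J\ne i^*)\le\delta_N,\qquad\mathbb E[R_N]\le\frac{8K}{\Delta^2}+e^\beta.$$
*If $N$ is the least integer with $\delta_N\le1/T$, then $N=\ln T/\Gamma+O(\ln\ln T)$ and*
$$\mathbb E[\mathsf{Reg}]\le\frac{C_1\ln T+O(\ln\ln T)}{T}.$$
*When $p+q\ge1$, both $O(\ln\ln T)$ terms can be replaced by $O(1)$.*

Thus $C_1$ is the optimal constant, and one algorithm attains it on all of $\mathcal C$. Compared with Result 1, the term in $\sum_i\Delta_i$ disappears, and $K/\Delta^2$ is replaced by $1/\Gamma$. We show in Section A that
$$\frac{K-1}{D(q\|p)}\le\frac1\Gamma\le\frac{K^2}{2(K-1)\Delta^2},\qquad\frac1\Gamma<\frac K{\Delta^2}.\tag{3}$$
The conjectured constant is therefore never optimal, even without adaptive stopping.

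**Remark 1.** *The two finite-time bounds of Theorem 2 hold for arbitrary rewards in $[0,1]$, provided the best mean is at least $p$ and the others are at most $q$.*

Now suppose that only a lower bound $\Delta$ on the gap is known. Write $\varphi_p$ for $\varphi$ with $q=p-\Delta$, and set
$$d_m=\inf_{\Delta<p<1}(m+1)\,\varphi_p\Big(\frac1{m+1}\Big),\qquad d=\inf_{\Delta<p<1}D(p-\Delta\|p),\qquad A_K=\frac1{d_1}+\sum_{m=1}^{K-1}\frac1{d_m}.$$
We use Successive Rejects [16] with a schedule fitted to the gap.

---

**Algorithm 2** Reject & Commit (RC)

**Input:** $K,\Delta,T$

**for** $m=K-1,\dots,1$ **do** bring each of the $m+1$ surviving arms to $n_m=\lceil(\ln T+K)/d_m\rceil$ pulls, and discard one with the smallest total reward.

Commit to the last survivor.

---

**Theorem 3.** *An algorithm in Regime 1 with regret $O(\ln T/T)$ on every instance of gap at least $\Delta$ has $\liminf N/\ln T\ge(K-1)/d$. On these instances* **RC** *uses $N=A_K\ln T+O(1)$ and achieves*
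$$\mathbb E[\mathsf{Reg}]\le\Big((1-\gamma)\theta^*A_K+\frac\gamma{\Delta^2}\sum_i\Delta_i+o(1)\Big)\frac{\ln T}T.$$
*Moreover, $A_K\le\min\{2K,\,K+2+\ln K\}/(2\Delta^2)$, and $A_K/K\to1/d$ as $K\to\infty$.*

With many arms, about half the deadline of [1] suffices even without knowing $\theta^*$. The coefficient $K/(2\Delta^2)$ also appears in many-armed PAC identification [17].

## 4 Regime 2: Soft experimentation deadline, adaptive

To measure the value of adaptivity, we need the corresponding constant for Regime 2. This section adapts the anomaly search analysis of Cohen and Zhao [18] to the costs in (1), and we do not claim its method as new. Let
$$C_2=\min\Big\{\frac{(1-\gamma)p}{D(p\|q)},\ \frac{(K-1)(p-\gamma q)}{D(q\|p)}\Big\}.$$

**Theorem 4.** *Every algorithm in Regime 2 has $\mathbb E[\mathsf{Reg}]\ge(C_2\ln T-O(\ln\ln T))/T$ on at least one of $\lambda^1,\dots,\lambda^K$.*

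---

**Algorithm 3** Sequential Lead & Commit (SLC)

**Input:** $K,p,q,\gamma,T$

**repeat** Pull the leader, as in Lead, if the first term attains the minimum in $C_2$. Otherwise pull the arm ranked second by score.

**until** the top two scores differ by at least $\ln T$, or $T-1$ pulls have been made.

Commit to the arm ranked first.

---

**Theorem 5.** *On every instance in $\mathcal C$,* **SLC** *has $\mathbb E[\mathsf{Reg}]\le(C_2\ln T+O(1))/T$.*

Together with Section 3, these results show that fixing the deadline multiplies the minimax regret asymptotically by
$$\frac{C_1}{C_2}\ge\frac{D(p\|q)}{\Gamma}>1.$$
By (3), this factor grows linearly in $K$. The two regimes have the same order in $T$, as shown in [1], but adaptivity always improves the constant.

## 5 Regime 3: Hard experimentation deadline

The finite-time bounds of Section 3 hold for every $N$, so they also cover imposed deadlines.

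**Theorem 6.** *For all $1\le N<T$, the minimax total regret $M(N,T)=\inf\sup_{\mathcal C}T\,\mathbb E[\mathsf{Reg}]$ satisfies*
$$\Delta(T-N)(N+2)^{-c}e^{-\Gamma N}\le M(N,T)\le\frac{8K}{\Delta^2}+e^\beta+(T-N)\delta_N.$$
*If $N/\ln T\to a<1/\Gamma$, then $M=T^{1-a\Gamma+o(1)}$. If $\liminf N/\ln T>1/\Gamma$, then $M=O(1)$.*

Without distributional information, cumulative regret must be traded against the error probability, as UCB-poly does in [1]. With $\theta^*$ and $\Delta$ known, LC has bounded cumulative regret and the best error exponent at once.

## 6 Examples

The following values come from the formulas, not from simulation.

*Small gaps.* As $\Delta\to0$ with $p$ fixed, $\varphi(s)\sim s(1-s)\Delta^2/(2p(1-p))$. Hence
$$\frac1\Gamma\sim\frac{2p(1-p)K^2}{(K-1)\Delta^2},\qquad\frac{C_1}{C_2}\to\frac{K^2}{K-1}.$$
For $K=2$ the ratio is the factor 4 found for Gaussian arms in [3].

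*Known special cases.* For $K=2$, formula (2) gives the Chernoff information of Result 2. For $K=3$ and $p+q=1$, it gives $-\ln(p^{1/3}q^{2/3}+p^{2/3}q^{1/3})$, which is Berlekamp's exponent for three messages on a binary symmetric channel with feedback [10].

*A numerical comparison.* Take $K=20$, $\gamma=0.75$ and $\Delta=0.02$, as in the experiments of [1], with $\theta^*=0.75$. The constant in Result 1 exceeds $10{,}000$, whereas $C_1\approx3{,}770$ and $C_2\approx182$.

## 7 Extensions and future directions

Several questions remain open. First, when $\theta^*$ is unknown, Theorem 3 identifies the shortest feasible deadline only as $K\to\infty$. Second, we have not determined the coefficient of $\ln\ln T$, which may vanish for many parameters. Finally, our lower bound uses the fact that $\varphi(s)-\varphi(1-s)$ has constant sign on $[0,1/2]$. Reward families without this property may require other algorithms.

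# Supplementary material

## A Preliminaries

Write $L=\ln T$ and $b=\max\{\alpha,\beta\}$. Let $Z_i(n)$ be the score of arm $i$ after $n$ pulls in total. The best arm's score is $Z_*$, and the ordered scores are $Z_{(1)}\ge Z_{(2)}\ge\cdots$. Let $S^i_k$ be the score of arm $i$ after $k$ of its own pulls. The $S^i$ are independent random walks, which we regard as drawn in advance.

For a Bernoulli$(q)$ reward, $\varphi(s)=-\ln\mathbb E e^{sz}$. Hence $\varphi''<0$, $\varphi(0)=\varphi(1)=0$, $\varphi'(0)=D(q\|p)$ and $\varphi'(1)=-D(p\|q)$. Let $s^*$ be the maximizer of $\varphi$. Strict concavity gives $\Gamma\le\varphi(s^*)<D(p\|q)$. Pinsker's inequality and Cauchy–Schwarz give, respectively,
$$\varphi(s)=\min_x\{sD(x\|p)+(1-s)D(x\|q)\}\ge2s(1-s)\Delta^2,\qquad e^{-\varphi(1/2)}\le\sqrt{1-\Delta^2}.\tag{4}$$

**Lemma 1.** *For $0\le s\le1/2$, we have $\varphi(s)\ge\varphi(1-s)$ if $p+q\ge1$, and the reverse inequality if $p+q\le1$. In particular, $s^*\le1/2$ in the first case and $s^*\ge1/2$ in the second.*

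*Proof.* For $0<y\le1/2$,
$$e^{-\varphi(1/2+y)}-e^{-\varphi(1/2-y)}=2\sqrt{pq}\,\sinh(\alpha y)-2\sqrt{(1-p)(1-q)}\,\sinh(\beta y),$$
and this vanishes at $y=1/2$. Since $x\coth x$ is increasing, $\sinh(\alpha y)/\sinh(\beta y)$ is nonincreasing in $y$ when $\alpha\le\beta$, and nondecreasing when $\alpha\ge\beta$. Finally, $\alpha\le\beta$ is equivalent to $p(1-p)\le q(1-q)$, that is, to $p+q\ge1$. ∎

Put $\psi(s)=\max\{\varphi(s),\varphi(1-s)\}$. By Lemma 1, $\psi$ is smooth and strongly concave on $[0,1/2]$.

**Lemma 2.** *One of the following holds.*

- Regular case: *There are $0<w\le r<s^*$ with $w\le1/3$, $w+(K-1)r=1$, $\varphi(r)=\psi(w)=\Gamma$, and $v:=\psi'(w)>0$.*
- Flat case: *$\Gamma=\varphi(s^*)$. Here we set $w=\min\{s^*,1-s^*\}$ and $v=0$.*

*Proof.* If $K=2$, or if $p+q\ge1$ and $s^*\le1/K$, then (2) and Lemma 1 give the flat case. If $p+q\ge1$ and $s^*>1/K$, take $r=w=1/K$.

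Now let $p+q<1$ and $K\ge3$. The function $\varphi((K-1)r)-\varphi(r)$ is nonnegative at $r=1/K$ by Lemma 1, and negative at $r=1/(K-1)$. Take a root $r$ in this interval and put $t=(K-1)r$. Strict concavity gives $r<s^*<t$. Decreasing $t$ lowers $\varphi(t/(K-1))$ and increasing it lowers $\varphi(t)$, so $\Gamma=\varphi(r)=\varphi(t)$. Take $w=1-t\le1/K$. Then $\psi(w)=\varphi(t)$ and $v=-\varphi'(t)>0$. ∎

*Proof of (3).* Choosing $s=1/K$ or $t=1-1/K$ in (2) and using Lemma 1 gives $\Gamma\ge\varphi(1/K)$. By (4), this yields the upper bound on $1/\Gamma$, which is below $K/\Delta^2$ for $K\ge3$. For $K=2$, the second part of (4) gives $\varphi(1/2)>\Delta^2/2$. The lower bound follows from $\varphi(s)\le sD(q\|p)$. ∎

When $p+q<1$, we have $\Gamma=\varphi(r)$ for some $r\in[1/K,1/(K-1)]$, including when $K=2$. Since $\varphi(s)/s$ decreases, in this case
$$\Gamma\le2\varphi(1/K),\qquad\Gamma\le D(q\|p)\le\beta.\tag{5}$$

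## B Proof of Theorem 1

We tilt all arms equally until the leader's margin is proportional to the remaining time, and then follow only the top two arms. This reduction is in the spirit of Berlekamp's converse [10]. Below, $c$ denotes constants that depend only on $K,p,q$ and may change between lines.

Let $\mathbb P_0$ be the law under which all arms have mean $q$. Then $d\mathbb P_i/d\mathbb P_0=e^{Z_i(N)}$, so
$$\sum_i\mathbb P_i(J\ne i)=\mathbb E_0\sum_{i\ne J}e^{Z_i(N)}\ge\mathbb E_0\,e^{Z_{(2)}(N)}.\tag{6}$$

**Step 1: Two inequalities.** Let $\sigma(s)=\Gamma+v(s-w)-\psi(s)$. By strong concavity, there is $\varepsilon>0$ such that
$$\sigma(s)\ge\varepsilon(s-w)^2\tag{7}$$
on $[0,1/2]$. In the regular case, (7) extends to $[0,1]$ after decreasing $\varepsilon$. Indeed, for $s\ge1/2$,
$$\sigma(s)=\sigma(1-s)+v(2s-1),\qquad(s-w)^2\le2(1-s-w)^2+2(2s-1).$$

Let $I=[w-1,w]$ in the regular case and $I=[-w,w]$ in the flat case. For $k\ge1$, define
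$$H_k(y)=\max_{u\in I}\,(uy-\varepsilon ku^2).$$
The derivative $H_k'(y)$ equals the maximizer, which is the projection of $y/(2\varepsilon k)$ onto $I$. Therefore $0\le H_k(y)\le|y|$ and
$$H_k(y+z)\le H_k(y)+zH_k'(y)+\frac{b^2}{4\varepsilon k}\qquad\text{for }|z|\le b.\tag{8}$$

**Step 2: Two arms in the regular case.** Fix two arms, call them 1 and 2, and put $g=Z_1-Z_2$. Define
$$U_k(Z)=wZ_1+(1-w)Z_2-k\Gamma-H_k(g-vk).$$
Let $Z'$ be the score vector after one more pull. We claim that, whichever arm is pulled,
$$\ln\mathbb E_0\big[e^{U_k(Z')}\mid Z\big]\ge U_{k+1}(Z)-c/k.\tag{9}$$

Put $Y=H_k'(g-vk)$ and $s=w-Y\in[0,1]$. By (8), a pull of arm 1 with increment $z$ changes $U_k$ by at least $sz-c/k$. A pull of arm 2 changes it by at least $(1-s)z-c/k$. Any other pull leaves it unchanged. Since $\psi\ge0$, in all cases the left side of (9) is at least $U_k(Z)-\psi(s)-c/k$.

Using $u=Y$ in the definition of $H_{k+1}$ gives
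$$U_{k+1}(Z)\le U_k(Z)-\Gamma+vY+\varepsilon Y^2.$$
By (7), the right side is at most $U_k(Z)-\psi(s)$. This proves (9).

We have $U_1(Z)\le\min\{Z_1,Z_2\}+c$, and the last pull changes this minimum by at most $b$. Iterate (9), using $\sum_{k<N}1/k\le1+\ln N$. From any history with scores $Z$ and $k$ pulls remaining, we obtain
$$\mathbb E_0\big[e^{Z_{(2)}(N)}\mid\text{history}\big]\ge(N+2)^{-c}\exp\big(wZ_1+(1-w)Z_2-k\Gamma-|g-vk|\big).\tag{10}$$
For $k=0$ this holds directly.

**Step 3: All arms in the regular case.** Let $\tau$ be the first time $n$ at which
$$Z_{(1)}(n)-Z_{(2)}(n)\ge v(N-n).$$
Then $1\le\tau\le N$, and at time $\tau$ the two sides differ by at most $b+v$. Apply (10) at time $\tau$ to the top two arms. Since $1-w=(K-1)r$,
$$wZ_{(1)}+(1-w)Z_{(2)}\ge r\sum_iZ_i-(r-w)Z_{(1)}.$$
Using $\varphi(r)=\Gamma$, we get
$$\mathbb E_0e^{Z_{(2)}(N)}\ge(N+2)^{-c}e^{-\Gamma N}\,\mathbb E_0\Big[e^{r\sum_iZ_i(\tau)+\tau\varphi(r)}\,e^{-(r-w)Z_{(1)}(\tau)}\Big].$$

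The first factor inside the expectation is the density, at time $\tau$, of the law $\mathbb Q$ under which every arm has mean $p^rq^{1-r}e^{\varphi(r)}$. Under $\mathbb Q$, each walk $S^i$ has drift $-\varphi'(r)<0$. So with positive probability, independent of $N$ and of the algorithm, none of the $K$ walks ever exceeds zero. On that event the second factor is at least 1, because $r\ge w$. With (6), this proves part (1) in the regular case.

**Step 4: The flat case.** Here $\sigma$ vanishes at both $w$ and $1-w$, so the potential needs an extra term. Let $a=1/2-w$. For a constant $B\ge2b$, define
$$h(g)=a|g|-aB\ln(1+|g|/B),\qquad U_k(Z)=\tfrac12(Z_1+Z_2)-k\Gamma-h(g)-H_k(g).$$

We verify (9) again. By symmetry assume $g\ge0$. Put
$$X=\frac{aB}{g+B}\in[0,a],\qquad Y=H_k'(g)\in[0,w].$$
The gradient of $U_k$ in $(Z_1,Z_2)$ is $(s,1-s)$, where $s=w+X-Y\in[0,1/2]$.

If $a=0$, then $h=0$. If $a>0$, then for $|y-g|\le b$,
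$$h''(y)=\frac{aB}{(|y|+B)^2}\le\frac{4X^2}{aB}.$$
Choose $B$ so large that $2b^2/(aB)\le\varepsilon$. In both cases, Taylor's theorem and (8) show that the left side of (9) is at least
$$U_k(Z)-\psi(s)-\varepsilon X^2-c/k.$$
As before, $U_{k+1}(Z)\le U_k(Z)-\Gamma+\varepsilon Y^2$. Since $Y\le g/(2\varepsilon k)$, we have $XY\le aB/(2\varepsilon k)$. Hence (7) gives
$$\Gamma-\psi(s)\ge\varepsilon(X-Y)^2\ge\varepsilon X^2+\varepsilon Y^2-aB/k,$$
and (9) follows.

Now $U_N(0)=-\Gamma N$. Since $|g|\le bN$ throughout, $U_1(Z)\le\min\{Z_1,Z_2\}+c\ln(N+2)$. Iterating (9) from time zero and using (6) proves part (1).

**Step 5: Regret.** With $c$ as in part (1), let $N_0=(L-(c+2)\ln L)/\Gamma$. If $N\le N_0$, the last term of (1) is $\Omega(L^2)$ on some $\lambda^i$. If $N>N_0$, the first term of (1) is at least $C_1L-O(\ln L)$ on every instance in $\mathcal C$. Both assertions of part (2) follow. ∎

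## C Proofs of Theorems 2 and 6

For $s\in[0,1]$,
$$\mathbb Ee^{sz}\le e^{-\varphi(s)}\ \text{ for a suboptimal arm},\qquad\mathbb Ee^{(s-1)z}\le e^{-\varphi(s)}\ \text{ for the best arm}.\tag{11}$$
These are equalities at means $q$ and $p$ respectively, and monotonicity gives the rest. Both exponentials are convex in the reward, so (11) also holds in the setting of Remark 1. The finite-time bounds below use only (11) and $z\ge-\beta$.

Let $z_k$ be the increment at pull $k$, and fix $s_1,\dots,s_n\in[0,1]$. By (11), the process $\exp\big(\sum_{k\le l}(s_kz_k+\varphi(s_k))-Z_*(l)\big)$ is a supermartingale under any allocation. Hence
$$\mathbb P\Big(\sum_{k\le n}s_kz_k-Z_*(n)\ge-y\Big)\le\exp\Big(y-\sum_{k\le n}\varphi(s_k)\Big).\tag{12}$$

**Lemma 3.** *In Lead$(A,n)$, whenever an arm becomes leader with score $y$, we have $y\le0$, and all scores in $A$ lie in $[y-\beta,y]$.*

*Proof.* This holds initially. Suppose it holds at one change of leader, and let $y'\in[y-\beta,y]$ be the largest of the other scores. These scores stay fixed until the leader first falls below $y'$. It then lands at or above $y'-\beta$, and the new leader has score $y'$. The remaining scores are at least $y-\beta\ge y'-\beta$. ∎

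**Lemma 4.** *For $0\le s\le1/K$, the final leader of Lead$(\{1,\dots,K\},n)$ is suboptimal with probability at most $e^{\beta-n\varphi(s)}$.*

*Proof.* On this event, Lemma 3 gives $Z_*(n)\le0$ and $Z_i(n)\ge Z_*(n)-\beta$ for every $i$. Thus
$$s\sum_iZ_i(n)-Z_*(n)\ge(sK-1)Z_*(n)-sK\beta\ge-\beta.$$
Apply (12) with $s_k=s$. ∎

**Lemma 5.** *Let $p+q<1$. Whichever arm is withheld, steps 3 and 4 of LC with $n$ pulls err with probability at most $(n+1)e^{\beta-\Gamma n}$.*

*Proof.* Let $t$ attain the maximum in (2), and put $r=t/(K-1)$. Let $\ell$ be the final leader. Fix $\nu\in\{0,\dots,n\}$, and consider the event that $\ell$ last became leader at time $\nu$. Take $s_k=r$ for $k\le\nu$ and $s_k=t$ for $k>\nu$. With $y=Z_\ell(\nu)$, Lemma 3 gives on this event
$$\sum_ks_kz_k\ge r(K-1)(y-\beta)+t\big(Z_\ell(n)-y\big)\ge tZ_\ell(n)-\beta.$$

An error implies $Z_*(n)\le tZ_\ell(n)$, as the three possible cases show:

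- If the best arm is withheld, then $Z_*(n)=0<Z_\ell(n)$.
- If the best arm is $\ell$, then $Z_*(n)=Z_\ell(n)\le0$.
- Otherwise, $Z_*(n)\le\min\{0,Z_\ell(n)\}$ by Lemma 3.

Both $\varphi(r)$ and $\varphi(t)$ are at least $\Gamma$. So (12) bounds the probability of an error with this $\nu$ by $e^{\beta-\Gamma n}$. Sum over $\nu$. ∎

**Lemma 6.** *For $j\ne i^*$,*
$$\sum_{k\ge0}\mathbb P\Big(S^j_k\ge\inf_lS^{i^*}_l\Big)\le\frac4{\Delta^2},\qquad\sum_{k\ge0}\mathbb P\Big(S^{i^*}_k\le\sup_lS^j_l\Big)\le\frac4{\Delta^2}.$$

*Proof.* Let $W=-\inf_lS^{i^*}_l$. By (11) with $s=0$ and the maximal inequality, $\mathbb P(W\ge y)\le e^{-y}$. Thus $\mathbb Ee^{W/2}\le2$. Independence, (11) and (4) give
$$\mathbb P(S_k^j+W\ge0)\le2e^{-k\varphi(1/2)}\le2(1-\Delta^2/2)^k.$$
Sum over $k$. The second bound follows in the same way, using the supermartingale $e^{S^j_l}$. ∎

*Proof of Theorem 2.* For $p+q\ge1$, the error bound is Lemma 4. For $p+q<1$, (5) gives $\Gamma m\le2\ln N+\beta$, so Lemma 5 with $n=N-m$ gives the bound $\delta_N$.

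In a call of Lead that includes the best arm, arm $j$ receives its $(k+1)$st pull only if $S_k^j\ge\inf_lS_l^{i^*}$. By Lemma 6, such a call makes at most $4K/\Delta^2$ suboptimal pulls in expectation. There are at most two calls. If $m<N$, Lemma 4 shows that the best arm is withheld with probability at most $e^\beta/N$, which adds at most $e^\beta$ to the regret. This proves the bound on $\mathbb E[R_N]$. The remaining statements follow from (1). ∎

*Proof of Theorem 6.* Substitute Theorem 1(1) and the two finite-time bounds of Theorem 2 into (1), with $\gamma=1$. ∎

## D Proof of Theorem 3

For each $p$, Step 5 of Section B and (3) force $\liminf N/L\ge(K-1)/D(p-\Delta\|p)$. Taking the supremum over $p$ proves the lower bound.

Since $\varphi_p(s)/s$ decreases in $s$, the sequence $d_m$ is nondecreasing, so the schedule of RC is feasible. Its length is $n_1+\sum_mn_m=A_KL+O(1)$.

For the analysis, define scores using the true $p=\theta^*$ and $q=p-\Delta$. If the best arm is discarded at stage $m$, then some $m$ other arms all satisfy $S^j_{n_m}\ge S^{i^*}_{n_m}$. For a fixed set of $m$ other arms, apply (12) to $n_m$ pulls of each of them and of the best arm, with $s_k=1/(m+1)$ and $y=0$. This bounds the probability by $e^{-n_md_m}\le e^{-K}/T$. There are fewer than $2^K$ sets over all stages, so RC errs with probability at most $1/T$.

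By (4), $d_m\ge2\Delta^2m/(m+1)\ge\Delta^2$. This gives both upper bounds on $A_K$. No arm is pulled more than $n_1$ times, so the regret bound follows from (1).

Finally, (4) gives
$$d_m=\inf_{p,x}\{D(x\|p)+mD(x\|p-\Delta)\}\le d.$$
For near-minimizers $(p_m,x_m)$, Pinsker's inequality forces $x_m-p_m+\Delta\to0$. Along a subsequence with $p_m\to p\in[\Delta,1]$, lower semicontinuity gives $\lim d_m\ge D(p-\Delta\|p)\ge d$. Hence $d_m\to d$ and $A_K/K\to1/d$. ∎

## E Proofs of Theorems 4 and 5

By (1), each experimental pull of arm $i$ costs $p-\gamma\theta_i$.

*Proof of Theorem 4.* We may assume that the total regret is at most $C_2L$ on every $\lambda^i$. Let $F=\{N\le T/2,\ J=1\}$. By (1), $\mathbb P_1(F^c)=O(L/T)$, and $\mathbb P_j(F)=O(L/T)$ for $j\ne1$.

Put $n_i=\mathbb E_1[T_i(N)]$. Result 3 and the inequality $D(x\|y)\ge x\ln(1/y)-\ln2$ give
$$n_1D(p\|q)+n_jD(q\|p)\ge L':=L-O(\ln L)\qquad(j\ne1).$$
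With $y=n_1D(p\|q)$, the cost on $\lambda^1$ is at least
$$\frac{(1-\gamma)p}{D(p\|q)}\,y+\frac{(K-1)(p-\gamma q)}{D(q\|p)}\,(L'-y)_+\ge C_2L'.\qquad∎$$

*Proof of Theorem 5.* By (11), $e^{Z_j-Z_*}$ is a supermartingale for each $j\ne i^*$. So a suboptimal arm reaches a lead of $L$ with probability at most $K/T$. The commitment phase therefore costs at most $K+1$, including the case $N=T-1$.

Suppose SLC pulls the leader. Then $Z_{(2)}\le0$ by Lemma 3, so the algorithm stops no later than when $Z_*$ reaches $L$. By Wald's identity, the best arm is pulled at most $(L+\alpha)/D(p\|q)$ times in expectation. By Lemma 6, the other arms are pulled $O(1)$ times in expectation. This gives the first term of $C_2$.

Suppose instead that SLC pulls the second-ranked arm. The best arm is then pulled only when some other score is at least as large, so Lemma 6 bounds its expected pulls by $O(1)$. The top score never decreases, so an arm is never pulled again once its score is at most $-L$. By Wald's identity, a suboptimal arm $j$ costs at most
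$$\frac{(p-\gamma\theta_j)(L+\beta)}{D(q\|p)+(\alpha+\beta)(q-\theta_j)}\le\frac{(p-\gamma q)(L+\beta)}{D(q\|p)}.$$
The inequality holds because $\gamma D(q\|p)\le(\alpha+\beta)\Delta\le(\alpha+\beta)(p-\gamma q)$. Summing over $j$ gives the second term of $C_2$. ∎
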